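# Asymptotically Sharp Spectral Bounds on Steady-State-Probability Estimation Error for Ergodic Markov Chains

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the worst-case error of the sample-frequency estimator of a Markov chain's steady-state probabilities. Suppose that a stationary ergodic chain with $m$ states is observed for $N$ steps. Let $\delta$ be the distance from 1 to the nearest other eigenvalue, and put $T=(m-1)/\delta$. Xue and Roy bounded the expected total squared error by $2T/N+4T/(N^2\delta)$. We show that 1) the error is at most $(T/N)(\Psi(N/T)+o(1))$ as $m\to\infty$, uniformly in $N$ and $\delta$, where $\Psi$ is an explicit function that increases to $c_*\approx0.223$; and 2) for every $m\ge2$, $N$ and $\delta\le1$, some chain has error at least $(T/N)\Psi(N/T)$. The upper bound also holds with Kemeny's constant in place of $T$, provided this constant is large compared with $1/\delta$. We obtain no rate for the $o(1)$ term, but a separate explicit bound more than halves the earlier one for every $m$. The results carry over to average-reward estimation.**

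## I. Introduction

The steady-state probabilities of a Markov chain are commonly estimated by the fraction of time that one trajectory spends in each state. To choose the length of the trajectory, one needs an error bound in terms of a few features of the chain. This article asks how large the error can be when only the number of states and the eigenvalue gap are known.

The closest earlier work is that of Xue and Roy [1], of which [2] is the journal version. For a stationary ergodic chain with $m$ states and $N$ observations, Theorem 2 of [1] bounds the expected total squared error by

$$tr(COV)<\frac{2(m-1)}{N\delta}+\frac{4(m-1)}{N^2\delta^2},\qquad \delta=|1-\lambda_2|, \tag{1}$$

where $\lambda_2$ is the non-unity eigenvalue nearest to 1. Doyle [3] describes the underlying link between occupation-time variances and Kemeny's constant. For reversible chains, the factor $m-1$ is classically known to be unnecessary [4].

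Two further lines of work treat nonreversible chains. The first replaces eigenvalues by other gaps. Paulin [5] bounds variances through the pseudo-spectral gap. Chatterjee [6] shows that the singular-value gap of the generator governs empirical averages, a theory developed further by Xu [7] and by Eberle and Lörler [8]. These gaps are not determined by the eigenvalues. The second line keeps the eigenvalues and accepts a dimension factor, in bounds on mixing [9], [10], on resolvents [11] and on edge expansion [12]. To our knowledge, neither line identifies the best bound of the form (1).

Here we identify that bound in the limit of many states. The coefficient 2 in (1) can be replaced by $c_*+o(1)$ as $m\to\infty$, where

$$c_*=\max_{0<\theta<1}\,2\theta\Big(\frac{1-\theta}{\ln(1/\theta)}-\theta\Big)\approx0.223,$$

and the second term can then be deleted. No smaller coefficient is possible. More precisely, for $\delta\le1$ we find the worst-case error up to a factor $1+o(1)$ whenever $m\to\infty$ and $N\delta/m$ stays bounded away from zero. Neither reversibility nor diagonalizability is assumed.

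The lower bound comes from a lazy, biased version of the well-known winning-streak chain [4]. Most of the work goes into showing that no chain is asymptotically worse. We use Kingman's renewal description of return probabilities [13] and the determinant estimate behind Carleman's resolvent inequality [14]. With these we show that rescaled return probabilities become constant after a finite time, and we then solve an extremal problem for such functions.

Section II sets up the problem. Section III gives the spectral analysis and the main results, and Section IV treats rewards. The main upper bound is proved in the Appendix.

## II. Problem Formulation

### A. Markov Chain Model

Let $D$ be the row-stochastic transition matrix of an ergodic (irreducible and aperiodic) chain with $m\ge2$ states and steady-state vector $\pi$. As in [1], the chain starts in steady state. Its eigenvalues, listed with algebraic multiplicity, are $\lambda_1=1,\lambda_2,\dots,\lambda_m$. Define the **gap** and **Kemeny's constant** by

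$$\delta=\min_{i\ge2}|1-\lambda_i|,\qquad K=\sum_{i=2}^m\frac1{1-\lambda_i}.$$

The number $K$ is real, and $0<K\le(m-1)/\delta$. It equals the mean time needed to travel through the transition graph to a target drawn from $\pi$ [3].

### B. Estimator and Performance Measures

Let $\mathbf s[k]$ be the indicator vector of the state at time $k$. The estimator and its error covariance are

$$\mathbf p=\frac1N\sum_{k=1}^N\mathbf s[k],\qquad COV=E[(\mathbf p-\pi)(\mathbf p-\pi)^T].$$

The expected total squared error is $tr(COV)=E\|\mathbf p\|^2-\|\pi\|^2\le1$. Put $v_j=N\operatorname{Var}(p_j)$, so that $N\,tr(COV)=\sum_jv_j$. By stationarity,

$$v_j=\pi_j\sum_{|k|<N}\Big(1-\frac{|k|}N\Big)\big((D^{|k|})_{jj}-\pi_j\big). \tag{2}$$

## III. Worst-Case Results on Steady-State Estimation

We first extract what the trace of $D^k$ alone reveals about the error. We then state the asymptotically sharp bounds.

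### A. Spectral Performance Analysis

The following computation also underlies Theorem 1 of [1]. Divide (2) by $\pi_j$, sum over $j$, and use $tr(D^k)=\sum_i\lambda_i^k$. This gives

$$\sum_j\frac{v_j}{\pi_j}=\sum_{i=2}^m\Big(\frac{1+\lambda_i}{1-\lambda_i}-\frac{2\lambda_i(1-\lambda_i^N)}{N(1-\lambda_i)^2}\Big)\le2K-(m-1)+\frac4N\sum_{i=2}^m\frac1{|1-\lambda_i|^2}. \tag{3}$$

Since the entries of the error vector sum to zero, (3) already yields an improvement on (1) for every chain.

**Theorem 1:** For every ergodic chain and every $N\ge1$,

$$tr(COV)\le\frac KN-\frac{m-1}{2N}+\frac2{N^2}\sum_{i=2}^m\frac1{|1-\lambda_i|^2}\le\frac{m-1}{N\delta}-\frac{m-1}{2N}+\frac{2(m-1)}{N^2\delta^2}.$$

*Proof:* The entries of $\mathbf x=\mathbf p-\pi$ sum to zero, so $|x_j|\le\frac12\|\mathbf x\|_1$. By the Cauchy–Schwarz inequality,

$$\sum_jx_j^2\le\tfrac12\|\mathbf x\|_1^2\le\tfrac12\sum_jx_j^2/\pi_j.$$

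Take expectations and apply (3). ∎

*Remark:* For a symmetric two-state chain, the identity in (3) gives $tr(COV)=\frac1{N\delta}-\frac1{2N}+O(N^{-2})$. Hence the $1/N$ terms in Theorem 1 are optimal at $m=2$. The two-state bound printed as Theorem 5 of [1] has half of these terms. It matches the variance of one entry of $\mathbf p$, rather than the trace.

### B. Main Results

For $0<\tau\le\infty$, with $x_+=\max(x,0)$, define

$$\Psi(\tau)=\max_{0\le\theta\le1}\;2\theta\int_0^1\Big(1-\frac t\tau\Big)_+(\theta^t-\theta)\,dt. \tag{4}$$

This function is positive, continuous and nondecreasing, and $\Psi(\infty)=c_*$. Numerically, $\Psi(1)\approx0.153$, and $c_*$ is attained near $\theta=0.54$. Our main theorem has no explicit dependence on the number of states.

**Theorem 2:** For every $\varepsilon>0$ there is a finite number $M_\varepsilon$ with the following property. For every ergodic chain, every $N\ge1$ and every $T\ge\max\{K,M_\varepsilon/\delta\}$,

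$$tr(COV)\le\frac TN\Big(\Psi\Big(\frac NT\Big)+\varepsilon\Big). \tag{5}$$

In particular, $tr(COV)\le(c_*+\varepsilon)\max\{K,M_\varepsilon/\delta\}/N$.

The proof is in the Appendix. The next theorem shows that $\Psi$ cannot be lowered at any point.

**Theorem 3:** Let $m\ge2$, $N\ge1$ and $0<d\le1$, and put $T=(m-1)/d$. There is an ergodic $m$-state chain whose non-unity eigenvalues all equal $1-d$, so that $\delta=d$ and $K=T$, and which has a state $j$ with

$$tr(COV)\ge\operatorname{Var}(p_j)\ge\frac TN\Psi\Big(\frac NT\Big).$$

*Proof:* Put $n=m-1$. Choose $\theta\in(0,1)$ attaining $\Psi(N/T)$, and let $\rho=\theta^{1/n}$. The winning-streak chain on $\{0,\dots,n\}$ moves from $i$ to $\min(i+1,n)$ with probability $\rho$ (a win), and otherwise to 0. Call its transition matrix $R$, and set $D=(1-d)I+dR$. This chain is ergodic.

Under $R$, the last $n$ outcomes determine the state. Thus $R^n$ has rank one, and the non-unity eigenvalues of $D$ all equal $1-d$. Moreover $\pi_n=\theta$ and $(R^k)_{nn}=\rho^{\min(k,n)}$. If $B$ is binomial with parameters $k$ and $d$, Jensen's inequality gives

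$$(D^k)_{nn}-\theta=E\big[(\theta^{B/n}-\theta)_+\big]\ge(\theta^{k/T}-\theta)_+.$$

The function $g(x)=(1-x/N)_+(\theta^{x/T}-\theta)_+$ is convex on $[0,\infty)$, because both factors are nonnegative, nonincreasing and convex. The trapezoidal rule therefore overestimates its integral. By (2),

$$v_n\ge\theta\sum_{k\in\mathbb Z}g(|k|)\ge2\theta\int_0^\infty g(x)\,dx=T\,\Psi(N/T).\qquad∎$$

Together, the two theorems give the asymptotically sharp form of (1).

**Theorem 4:** Let $\mathcal E(m,d,N)$ be the supremum of $tr(COV)$ over ergodic $m$-state chains with $\delta\ge d$, and put $T=(m-1)/d$. If $m\ge M_\varepsilon+1$, then for all $0<d\le1$ and $N\ge1$,

$$\frac TN\Psi\Big(\frac NT\Big)\le\mathcal E(m,d,N)\le\frac TN\Big(\Psi\Big(\frac NT\Big)+\varepsilon\Big)\le(c_*+\varepsilon)\frac{m-1}{Nd}.$$

The upper bounds do not require $d\le1$.

*Proof:* Every chain in the class satisfies $T\ge K$ and $T\delta\ge m-1\ge M_\varepsilon$. Apply Theorems 2 and 3. ∎

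Three observations are in order. First, the leading coefficient in (1) drops by a factor of almost nine for large $m$. Letting $N/T\to\infty$ shows that it can drop no further.

Second, the chain in Theorem 3 has real eigenvalues. Restricting to real spectra, as in Theorem 3 of [1], therefore does not change the asymptotic worst case. The graph of this chain is a long directed path with reset edges, ending in a single state that carries slightly more than half of the probability.

Third, the results have two limitations. The number $M_\varepsilon$ comes from a compactness argument and is not explicit. Also, when $N/T\to0$ the term $\varepsilon$ dominates $\Psi(N/T)$, so Theorem 4 does not determine the worst case for such short observation periods.

## IV. Application: Average Reward Estimation

Given a reward vector $\mathbf r\in\mathbb R^m$, the average reward $\mathbf r^T\pi$ is estimated by $\mathbf r^T\mathbf p$, with error variance $C_r=\mathbf r^TCOV\,\mathbf r$. Theorem 7 of [1] maximizes $C_r$ over Euclidean unit vectors when $D$ is symmetric. Our results give the asymptotic worst case without symmetry.

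**Theorem 5:** Let $m\ge M_\varepsilon+1$, $0<d\le1$, $N\ge1$ and $T=(m-1)/d$. The supremum of $C_r$ over ergodic $m$-state chains with $\delta\ge d$, and over rewards with $\|\mathbf r\|=1$, lies between $\frac TN\Psi(\frac NT)$ and $\frac TN(\Psi(\frac NT)+\varepsilon)$.

*Proof:* Since $COV$ is positive semidefinite, $C_r\le tr(COV)$, and Theorem 4 gives the upper bound. For the lower bound, let $\mathbf r$ be the indicator of the state in Theorem 3. ∎

Thus, to the accuracy of Theorem 4, the worst-case error for a single steady-state probability is as large as the worst-case total error for all of them.

## Appendix: Proof of Theorem 2

Part A solves an extremal problem for return probabilities. Parts B and C show that rescaled chains satisfy its constraints in the limit, and Part D sums over the states. We write $*$ for convolution on $[0,\infty)$.

### A. An Extremal Problem

**Lemma 1:** Let $u:[0,\infty)\to[0,1]$ be continuous, and put $U(t)=\int_0^tu$. Suppose that:

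- (a) $u+\bar\nu*u=1$, where $\bar\nu(x)=\nu((x,\infty))$ is the tail of a positive measure $\nu$ on $(0,\infty)$, and $\bar\nu$ is integrable;
- (b) $t\,u(t)\le U(t)$ for all $t>0$;
- (c) $u(t)=\theta$ for all $t\ge1$, where $0<\theta\le1$.

Then, for every $\tau\in(0,\infty]$,

$$2\theta\int_0^1(1-t/\tau)_+(u(t)-\theta)\,dt\le\Psi(\tau).$$

*Proof:* The case $\theta=1$ is trivial, so assume $\theta<1$. Put

$$c=\min\{1,\ln(1/\theta)\},\quad A(t)=\int_0^te^{-cx}dx,\quad W(t)=\int_0^tu(x)e^{-c(t-x)}dx,\quad V(t)=\int_0^tW,$$

and set $V=0$ on the negative axis. By (a), $u(0)=1$, so $U$, $V$ and $W$ are positive for $t>0$. Also $W'=u-cW$ and $U=W+cV$.

*Step 1: If $0<t_1\le1$ and $U(t_1)\ge A(t_1)$, then $V$ is log-concave on $(0,t_1]$.*

By (b), $U(t)/t$ is nonincreasing. Hence for $t\le t_1$,

$$U(t)/t\ge A(t_1)/t_1\ge(1-e^{-c})/c.$$

Since $U(x)\le x$, we have $\int_0^txu(x)\,dx\ge U(t)^2/2$. Jensen's inequality for the probability density $u/U(t)$ on $[0,t]$ now gives

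$$\ln\frac{U(t)}{W(t)}\le ct-\frac{cU(t)}2\le t\Big(c-\frac{1-e^{-c}}2\Big)\le t\ln(1+c)\le\ln(1+ct).$$

The third inequality holds because $\ln(1+c)-c+(1-e^{-c})/2$ is concave, vanishes at $c=0$, and exceeds $0.009$ at $c=1$.

Thus $U\le(1+ct)W$, which means $V\le tW$. Combining this with (b) gives $uV\le UW$. Therefore

$$V''V-(V')^2=(u-cW)V-W^2=uV-UW\le0.$$

*Step 2: $U\le A$ on $[0,1]$.*

Convolving (a) with $e^{-ct}$ gives $W+\bar\nu*W=A$, so $A-U=\bar\nu*W-cV$. By Tonelli's theorem,

$$f(t):=\frac{A(t)-U(t)}{V(t)}=\int\Big(1-\frac{V(t-y)}{V(t)}\Big)\nu(dy)-c.$$

If $V$ is log-concave on $(0,t_1]$, each ratio $V(t-y)/V(t)$ is nondecreasing there, and so $f$ is nonincreasing there.

Suppose that $f(t_0)<0$ for some $t_0\in(0,1]$. Let $t_1$ be the largest $t\in[t_0,1]$ with $U(t)\ge A(t)$. By Step 1, $f$ is nonincreasing on $(0,t_1]$. So $f(t_1)<0$, and continuity forces $t_1=1$. But $u(1)=\theta\le e^{-c}$, and hence

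$$f'(1)=\frac{e^{-c}-\theta-f(1)W(1)}{V(1)}>0.$$

This contradicts the monotonicity of $f$ on $(0,1]$.

*Step 3: Conclusion.*

Let $\omega(t)=(1-t/\tau)_+$, which is nonnegative and nonincreasing. Integration by parts shows that $\int_0^1\omega g\ge0$ whenever $\int_0^tg\ge0$ for all $t\le1$. Step 2 therefore gives $\int_0^1\omega u\le\int_0^1\omega e^{-ct}$. If $\theta\ge1/e$, then $e^{-ct}=\theta^t$, and the lemma follows.

If $\theta<1/e$, then $c=1$. Consider $g(t)=2^{1-t}-1-e^{-2t}$. It vanishes at 0, first increases and then decreases, and satisfies

$$\int_0^1g=\frac1{\ln2}-1-\frac{1-e^{-2}}2>0.01.$$

Hence $\int_0^tg\ge0$ for all $t\le1$. Using $\theta(e^{-t}-\theta)\le e^{-2t}/4$, we obtain

$$2\theta\int_0^1\omega(u-\theta)\le\frac12\int_0^1\omega e^{-2t}\le\int_0^1\omega\Big(2^{-t}-\frac12\Big).$$

The right side is the expression in (4) at $\theta=1/2$, so it is at most $\Psi(\tau)$. ∎

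### B. The Rescaled Spectrum

From here on, consider a sequence of ergodic chains and numbers $T\ge K$ with $M:=T\delta\to\infty$. We suppress the sequence index and pass to subsequences freely. Since $\delta\le2$, we have $T\to\infty$. We may assume that $K/T\to\kappa\in[0,1]$.

Let $Q=T(D-I)$, which generates a continuous-time chain with steady state $\pi$. Its resolvent $G(s)=(sI-Q)^{-1}$ has nonnegative, nonincreasing entries for $s>0$. The nonzero eigenvalues of $-Q$ are $\mu_i=T(1-\lambda_i)$. Sums and products over $i$ will run over $2,\dots,m$. We have

$$\operatorname{Re}\mu_i>0,\qquad|\mu_i|\ge M,\qquad\sum_i\mu_i^{-1}=K/T\le1.$$

**Lemma 2:** $\sum_i|\mu_i|^{-2}\to0$.

*Proof:* Put $s=M/4$, $z_i=(s+\mu_i)^{-1}$ and $X=\sum_i|z_i|^2$. Since $G(s)$ is nonnegative,

$$0\le tr\,G(s)^2=s^{-2}+2\sum_i(\operatorname{Re}z_i)^2-X.$$

Because $|s+\mu_i|\ge|\mu_i|$, we have both $0\le\operatorname{Re}z_i\le1/M$ and $\operatorname{Re}z_i\le s|z_i|^2+\operatorname{Re}\mu_i^{-1}$. Thus

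$$X\le\frac{16}{M^2}+\frac2M(sX+1),$$

which gives $X\le4/M+32/M^2$. Finally, $|\mu_i|^{-1}\le\frac54|z_i|$. ∎

Lemma 2 and the expansion $\ln(1+z)=z+O(|z|^2)$ yield

$$\prod_i\Big(1+\frac s{\mu_i}\Big)\to e^{\kappa s},\qquad tr\,G(s)\to\frac1s+\kappa,\qquad tr\,G(s)^2\to\frac1{s^2}. \tag{6}$$

The first limit is locally uniform on $\mathbb C$. The other two hold for each $s>0$.

### C. Limits of Return Probabilities

Put $F_j(s)=sG_{jj}(s)$. We need three standard expressions for this rational function.

First, let $H_j$ be the hitting time of $j$ in the continuous-time chain. For $s>0$ we have $G_{xj}(s)=E_x[e^{-sH_j}]G_{jj}(s)$ and $\pi^TG(s)=\pi^T/s$. Therefore

$$F_j(s)=\pi_j\big/E_\pi[e^{-sH_j}]. \tag{7}$$

So $F_j(0)=\pi_j$, and $F_j$ is nondecreasing on $[0,\infty)$. It is at most 1 there, since $sG(s)$ is stochastic.

Second, let $Q^{(j)}$ be $Q$ with row and column $j$ removed. Cramer's rule gives

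$$F_j(s)=\det(sI-Q^{(j)})\Big/\prod_i(s+\mu_i). \tag{8}$$

Third, expanding $(I-zD)^{-1}$ gives, for $0<|z|<1$,

$$F_j\big(T(z^{-1}-1)\big)=(1-z)\sum_{k\ge0}(D^k)_{jj}z^k. \tag{9}$$

We also use two facts from [15, Chapters 1 and 3].

- A function $g$ on $(0,\infty)$ is *completely monotone* if $(-1)^kg^{(k)}\ge0$ for all $k\ge0$. These functions are exactly the Laplace transforms of positive measures on $[0,\infty)$. They are closed under products and finite pointwise limits.
- A *Bernstein function* has the form $b_0+b_1s+\int(1-e^{-sx})\nu(dx)$, where $b_0,b_1\ge0$ and $\nu$ is a positive measure on $(0,\infty)$ with $\int\min(1,x)\nu(dx)<\infty$. These functions are closed under finite pointwise limits.

**Lemma 3:** Choose a state $j$ in each chain, and suppose that $\pi_j\to\alpha>0$. Along a subsequence:

1. $F_j$ converges locally uniformly to an entire function $F$, and $a=\lim_{s\to+\infty}F(s)$ lies in $[\alpha,1]$.
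2. The functions $t\mapsto(D^{\lfloor Tt\rfloor})_{jj}$ converge weak-* in $L^\infty(0,\infty)$ to $au$, where $u$ satisfies the hypotheses of Lemma 1 with $\theta=\alpha/a$.
3. $F(s)=\alpha+as\int_0^1(u(t)-\theta)e^{-st}dt$.

*Proof:*

*Step 1: Compactness.* The eigenvalues of $Q^{(j)}$ have nonpositive real parts, so the real polynomial $\det(sI-Q^{(j)})$ has nonnegative coefficients. By (8) and $F_j(|s|)\le1$,

$$|F_j(s)|\le\prod_i(1+|s|/\mu_i)\Big/\Big|\prod_i(1+s/\mu_i)\Big|,\qquad|s|<M.$$

By (6) and Montel's theorem, a subsequence of $F_j$ converges locally uniformly to an entire function $F$ with $|F(s)|\le e^{2|s|}$. On $[0,\infty)$, $F$ is nondecreasing and at most 1, and $F(0)=\alpha$. This proves part 1.

Along a further subsequence, the step functions in part 2 have a weak-* limit $w$ with $0\le w\le1$. Taking $z=e^{-s/T}$ in (9) gives

$$\int_0^\infty e^{-st}w(t)\,dt=F(s)/s,\qquad\operatorname{Re}s>0. \tag{10}$$

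*Step 2: Growth on the negative axis.* We claim that

$$|1-2F(-y)|\le e^{1/2+\kappa y},\qquad y>0. \tag{11}$$

This halves the exponent obtained in Step 1, which is essential for the sharp constant.

Fix $y>0$. Let $\Delta=diag\{\pi_x\}$ and $\tilde G=\Delta^{1/2}G(y)\Delta^{-1/2}$. For each state $l$, Jensen's inequality and (7) give

$$\sum_x\frac{\pi_x}{\pi_l}G_{xl}(y)^2\le\frac{G_{ll}(y)^2}{\pi_l}E_\pi[e^{-2yH_l}]=\frac{G_{ll}(y)^2}{2y\,G_{ll}(2y)}\le\frac{3G_{ll}(y)-2G_{ll}(2y)}{2y}.$$

The last step uses $\xi^2\le3\xi-2$ for $\xi=G_{ll}(y)/G_{ll}(2y)$. This ratio lies in $[1,2]$, because $G_{ll}$ is nonincreasing and $F_l$ is nondecreasing. Summing over $l$ and applying (6) bounds the Frobenius norm:

$$\limsup\|\tilde G\|_{\rm Fr}^2\le\frac\kappa{2y}+\frac1{y^2}.$$

Now put $C=I-2y\tilde G$. Again by (6),

$$\limsup\big(\|C\|_{\rm Fr}^2-m\big)=\limsup\big(4y^2\|\tilde G\|_{\rm Fr}^2-4y\,tr\,G(y)\big)\le-2\kappa y,$$

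$$|\det C|=\prod_i\Big|\frac{\mu_i-y}{\mu_i+y}\Big|\to e^{-2\kappa y}.$$

Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $C$. As in Carleman's inequality, the bound $\sigma\le e^{(\sigma^2-1)/2}$ gives

$$\|C^{-1}\|\,|\det C|=\sigma_1\cdots\sigma_{m-1}\le\exp\big((\|C\|_{\rm Fr}^2-m+1)/2\big).$$

Hence $\limsup\|C^{-1}\|\le e^{1/2+\kappa y}$. Since $(I-2yG(y))^{-1}=I+2yG(-y)$, the $(j,j)$ entry of $C^{-1}$ is $1-2F_j(-y)$. This proves (11).

*Step 3: $w=\alpha$ almost everywhere on $(1,\infty)$.* The function

$$h(s)=e^s\,\frac{F(s)-\alpha}s-\int_0^1(w(t)-\alpha)e^{s(1-t)}dt$$

is entire and of exponential type. By (10), for $\operatorname{Re}s>0$ it is the Laplace transform of $w(1+t)-\alpha$, so $|h(s)|\le1/\operatorname{Re}s$ there. By (11) and $\kappa\le1$, it is also bounded on the real half-line $(-\infty,1]$.

Thus $h$ is bounded on the boundary of each quadrant $\{\operatorname{Re}s\le1,\ \pm\operatorname{Im}s\ge0\}$. By the Phragmén–Lindelöf principle, a function of exponential type that is bounded on the boundary of a quadrant is bounded inside it. So $h$ is bounded on $\mathbb C$, and is therefore constant. It tends to zero as $s\to+\infty$, so $h=0$. Uniqueness of Laplace transforms proves the claim.

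*Step 4: Conditions (a) and (c).* Let $q=-Q_{jj}$, and let $L$ be the duration of an excursion away from $j$. Decomposing at the first return to $j$ gives

$$s/F_j(s)=s+qE[1-e^{-sL}].$$

This is a Bernstein function, and hence so is $s/F(s)$. The latter vanishes at 0 and has asymptotic slope $1/a$. Thus $as/F(s)=s+\int(1-e^{-sx})\nu(dx)$ for some positive measure $\nu$. Equivalently,

$$\frac a{F(s)}=1+\int_0^\infty e^{-sx}\bar\nu(x)\,dx.$$

Letting $s\downarrow0$ shows that $\bar\nu$ is integrable.

Put $u=w/a$. By (10) and the last display, $u+\bar\nu*u=1$ almost everywhere. The function $\bar\nu*u$ is nonnegative and continuous, since $\bar\nu\in L^1$ and $u\in L^\infty$. So $u$ has a continuous version with values in $[0,1]$ that satisfies (a). Step 3 gives (c), and then (10) gives part 3.

*Step 5: Condition (b).* The matrix $e^{tQ^{(j)}}$ is nonnegative, so $tr\,(sI-Q^{(j)})^{-1}$ is completely monotone. Logarithmic differentiation of (8) shows that

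$$tr\,(sI-Q^{(j)})^{-1}=\frac{F_j'(s)}{F_j(s)}+\sum_i\frac1{s+\mu_i}\to\frac{F'(s)}{F(s)}+\kappa.$$

Hence $F'/F+\kappa$ is completely monotone. The function $F'/F$ is nonnegative and has the same derivatives, so it is completely monotone too.

Multiply it by $\hat u(s)=F(s)/(as)$, the Laplace transform of $u$. The product

$$F'(s)/(as)=\hat u(s)/s+\hat u'(s)$$

is completely monotone. It is also the Laplace transform of the continuous function $U(t)-tu(t)$, which must therefore be nonnegative. ∎

### D. Summing over the States

Suppose that Theorem 2 fails for some $\varepsilon>0$. Then there is a sequence as in Part B, together with sample sizes $N$, such that

$$\frac1T\sum_jv_j>\Psi(N/T)+\varepsilon. \tag{12}$$

Since $tr(COV)\le1$, this forces $N/T>\varepsilon$. We may therefore assume that $N/T\to\tau\in[\varepsilon,\infty]$. Put $\eta=\varepsilon/4$.

*States of small probability.* By (3) and Lemma 2,

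$$\frac1T\sum_{j:\,\pi_j<\eta}v_j\le\frac\eta T\sum_j\frac{v_j}{\pi_j}\le\eta\Big(2+\frac{4T}N\sum_i|\mu_i|^{-2}\Big)\to\frac\varepsilon2. \tag{13}$$

*The remaining states.* At most $1/\eta$ states have $\pi_j\ge\eta$. We may assume that they are labeled $1,\dots,J$ with $J$ fixed, that $\pi_j\to\alpha_j$ for each, and that the conclusions of Lemma 3 hold for each, with limits $a_j$, $u_j$ and $\theta_j$. For $s>0$, nonnegativity of $G(s)$ and (6) give

$$\sum_{j\le J}F_j(s)^2\le s^2\,tr\,G(s)^2\to1.$$

Taking the limit along the sequence, and then letting $s\to\infty$, yields

$$\sum_{j\le J}a_j^2\le1. \tag{14}$$

We claim that, for each $j\le J$,

$$\limsup\frac{v_j}T\le a_j^2\cdot2\theta_j\int_0^1(1-t/\tau)_+(u_j(t)-\theta_j)\,dt. \tag{15}$$

Suppose first that $\tau<\infty$. Equation (2) can be written as

$$\frac{v_j}T=2\pi_j\int_0^\infty\Big(1-\frac{\lfloor Tt\rfloor}N\Big)_+\big((D^{\lfloor Tt\rfloor})_{jj}-\pi_j\big)\,dt-\frac{\pi_j(1-\pi_j)}T.$$

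The weights converge in $L^1$ to $(1-t/\tau)_+$. Since $\alpha_j=a_j\theta_j$, part 2 of Lemma 3 gives (15).

Now suppose that $\tau=\infty$. On the unit circle, consider the spectral density of the indicator of state $j$,

$$S(z)=\pi_j\sum_{k\in\mathbb Z}\big((D^{|k|})_{jj}-\pi_j\big)z^k.$$

The series converges absolutely by ergodicity. The function $S$ is nonnegative, and its mean over the circle is at most 1. By (9) and continuity, for $z\ne1$ on the circle,

$$\frac{S(z)}T\le2\pi_j\Big|\frac{F_j(s)-\pi_j}s\Big|,\qquad s=T(z^{-1}-1).$$

By (2), $v_j$ is the mean of $S$ times the Fejér kernel $|1-z^N|^2/(N|1-z|^2)$. Fix $b>0$. The kernel has mean 1, and it is at most $4T^2/(Nb^2)$ wherever $|s|>b$. Hence

$$\frac{v_j}T\le2\pi_j\max_{|s|\le b}\Big|\frac{F_j(s)-\pi_j}s\Big|+\frac{4T}{Nb^2}.$$

Take the limit along the sequence, and then let $b\downarrow0$. With $F$ denoting the limit of $F_j$, we get $\limsup v_j/T\le2\alpha_j|F'(0)|$. Here $F'(0)\ge0$, and part 3 of Lemma 3 gives $F'(0)=a_j\int_0^1(u_j-\theta_j)$. So (15) holds in this case also.

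By Lemma 1, the right side of (15) is at most $a_j^2\Psi(\tau)$. Combining this with (13) and (14),

$$\limsup\frac1T\sum_jv_j\le\Psi(\tau)+\frac\varepsilon2.$$

Since $\Psi$ is continuous on $(0,\infty]$, this contradicts (12), and Theorem 2 follows. ∎
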